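# Probabilistic Timed Automata with Sure, Threshold and Expected-Cost Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether one strategy of a probabilistic timed automaton can meet several objectives at once. We allow sure objectives, and linear constraints on probabilities and on expected costs accumulated up to a target. Events are Boolean combinations of deterministic timed Büchi automata, and so include reachability and parity conditions. For arbitrary Boolean combinations of such objectives, we prove that it is EXPTIME-complete to decide whether there is a satisfying randomized strategy under which the expectations involved are finite. The same holds when time must diverge surely or almost surely. Thresholds are decided exactly, and both thresholds and clock constraints may be strict or non-strict. Earlier upper bounds, for cost-free fragments with one sure objective, were NEXPTIME ∩ coNEXPTIME and 2EXPTIME. We also show that randomization over uncountably many delays adds no power when no sure objective is negated. These results confirm two conjectures of Sproston.

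**Keywords:** Probabilistic model checking · Timed automata · Multiple objectives · Expected costs

## 1 Introduction

A controller for a real-time system is seldom judged by one criterion. It must never violate its critical requirements, it should succeed with high probability, and it should use little time and energy on average. Probabilistic timed automata (PTAs) [18] are a standard model for such questions. They add discrete probability distributions to the edges of timed automata [2], and a *strategy* decides how long to wait and which edge to take. A PTA is usually analysed through a finite Markov decision process (MDP). The region graph gives optimal probabilities [18], and abstractions built from the corners of regions give the optimal value of a single expected cost [14, 17].

*Example 1.* A PTA has one clock $x$ and an initial location with invariant $x\le1$ and two edges. The first has guard $x>0$ and leads to *goal* or *fail*, each with probability $\frac12$. The second has guard $x=1$ and leads to *goal*. Both *goal* and *fail* are absorbing. Let $p$ be the probability of reaching *goal*, and $t$ the expected time spent in the initial location.

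The achievable pairs are $(p,t)=(1,1)$ and those with $\frac12\le p<1$ and $2p-1<t\le1$. Thus $p\ge1\wedge t\le1$ can be satisfied, whereas $p\ge\frac34\wedge t\le\frac12$ cannot, although both thresholds lie on the line $t=2p-1$. The region graph does not determine $t$, and replacing $x>0$ by $x\ge0$ changes the answer.

On finite MDPs, multiple probability and reward thresholds are handled by linear programming [10, 11]. *Sure* objectives, which constrain every path, have been combined with one parity threshold [6], with qualitative objectives [4], and with several thresholds on reaching sinks [5]. For finite stochastic games, see [9] and, for pure finite-memory controllers, [25].

Sproston [23] transferred several of these results to PTAs. He showed that multiple sink-reachability thresholds are EXPTIME-complete. He placed one sure parity objective with one parity threshold in NEXPTIME ∩ coNEXPTIME, and one sure parity objective with several sink-reachability thresholds in 2EXPTIME. He conjectured that a single threshold under sure time divergence is in EXPTIME, and that randomizing over uncountably many delays is of no help. Multiple parity thresholds, Boolean combinations, timed specifications and rewards were left as future work.

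In this paper we treat all of these together. We consider Boolean combinations of any number of sure objectives and linear constraints on probabilities and expected costs. Costs are non-negative, grow with time and with edges, and are counted up to a target. Strategies must give finite expectation to the costs that occur in the formula. We show that:

1. satisfiability by a strategy is EXPTIME-complete (Theorem 1), also under sure or almost-sure time divergence (Corollary 2);
2. the supremum of a linear term subject to a formula can be computed in exponential time, and it can be decided within the same bound whether it is attained (Corollary 1);
3. if no sure objective is negated, then finite mixtures of pure strategies are as powerful as strategies that use arbitrary Borel distributions over delays (Theorem 2).

To our knowledge, no exact algorithm was known for several expected costs on PTAs with strict clock constraints, even without sure objectives.

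Our approach uses a linear program over the corners of regions. Its solutions may be unachievable for two reasons: a corner may violate a strict guard, and a sure objective may force the strategy to give up with small positive probability. We show that, once unusable actions are removed, every *strictly positive* solution is achieved exactly. Conversely, if a variable is zero in all solutions, then no satisfying strategy uses the corresponding region action or long-run behaviour, and we delete it. Repeating this step decides the problem without computing a Pareto frontier.

Several ingredients come from earlier work. The corner-point abstraction is from [8], and its use for a single cost on PTAs from [14]. Our qualitative analysis adapts the games and end components of [1, 4, 6]. That interior points are achievable under a sure objective, and that faces can be handled by pruning, is shown for finite MDPs in [5]; that algorithm computes Pareto frontiers, which costs an extra exponential. Our deletion loop is a form of facial reduction [7]. Theorem 2 uses the mixing argument developed for discrete models in [19]. We note that randomization is essential: for a single run of a timed automaton, meeting several upper and lower cost bounds is undecidable [12].

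## 2 Preliminaries

**Convexity.** We write ri, cl and conv for relative interior, closure and convex hull. We use the following facts about convex sets $A,A'\subseteq\mathbb R^n$ [20, Theorems 6.1, 6.3, 6.6, 19.3].

- (C1) If $a\in\operatorname{cl}A$, $b\in\operatorname{ri}A$ and $0<\eta\le1$, then $(1-\eta)a+\eta b\in\operatorname{ri}A$.
- (C2) If $A\subseteq A'\subseteq\operatorname{cl}A$, then $\operatorname{ri}A=\operatorname{ri}A'$.
- (C3) A linear map $f$ satisfies $f(\operatorname{ri}A)=\operatorname{ri}f(A)$. It sends polyhedra to polyhedra, which are closed.

Solvability of a system of strict and non-strict rational linear inequalities is decidable in polynomial time, and its rational solutions are dense among all its solutions [21].

**Cells.** Two points of $\mathbb R^n$ lie in the same *cell* if each coordinate, and each difference of two coordinates, compares in the same way with every integer. Let $0<t_1<\dots<t_r<1$ be the distinct non-zero fractional parts of a point $w$, and put $t_0=0$ and $t_{r+1}=1$. For $1\le h\le r+1$, obtain $u_h$ by rounding up the coordinates with fractional part at least $t_h$ and rounding down the others. Then $w=\sum_h(t_h-t_{h-1})u_h$.

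The cell of $w$ is the relative interior of the simplex with vertices $u_h$. These vertices, its *corners*, are exactly the integer points of its closure. We write $\beta_w$ for the unique distribution on the corners with mean $w$. It has full support.

**Markov decision processes.** In a finite MDP, each action $a$ has a source state $s_a$ and a distribution $\Delta(a,\cdot)$ over successors. For a set $B$ of actions, let $S(B)$ be the set of their sources. The set $B$ is an *arena* if all successors of its actions lie in $S(B)$. An *end component* is a non-empty, strongly connected arena. Maximal end components are computable in polynomial time. The *limit set* of a path is the set of actions it takes infinitely often. However the actions are chosen, the limit set is almost surely an end component [3].

**Muller games.** Consider a two-player game on $N$ vertices, each carrying a subset of $k\ge1$ colours. Suppose that a table determines the winner from the set of colours seen infinitely often. Then the winning regions are computable in time $(N\,k!)^{O(k)}$, and finite-memory winning strategies exist. This follows from the latest-appearance-record reduction to parity games with $O(k)$ priorities [24, 26].

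## 3 Probabilistic Timed Automata

A clock constraint is a conjunction of comparisons $x\sim c$, with $\sim\ \in\{<,\le,=,\ge,>\}$ and $c\in\mathbb N$. A PTA $\mathcal P$ has finite sets of locations and clocks, an initial location, an invariant $\mathit{inv}(l)$ for each location $l$, and finitely many edges $p=(l,g,\wp)$. Here $g$ is a guard, and $\wp$ is a rational distribution over pairs $(Z,l')$ of a set of clocks and a location. Numbers are written in binary.

A state is a pair $(l,v)$ with $v\models\mathit{inv}(l)$. Initially all clocks are $0$. A *move* $(\delta,p)$, with $\delta\ge0$ and $p=(l,g,\wp)$, is available in $(l,v)$ if $v+\delta\models g\wedge\mathit{inv}(l)$. With probability $\wp(Z,l')$ it leads to $(l',(v+\delta)[Z:=0])$. As in [23], we assume that every state has an available move and that moves lead to states.

**Strategies.** A strategy maps each finite path to a finitely supported distribution over available moves. It is *pure* if these distributions are point masses, and *rational* if all their probabilities are rational. The strategies of [23] are the rational ones. The paths of a strategy are those whose finite prefixes all have positive probability.

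We describe strategies by *procedures*. Before each move, a procedure may toss finitely many coins, each with finitely many results, and it may remember the results. Its paths are those produced by some sequence of coin results and successors that each have positive probability.

**Lemma 1.** *For every procedure there is a strategy with the same paths and the same probability measure. It is rational if the coins are.*

In particular, finitely many strategies can be *mixed* by one initial toss.

**Events.** A *monitor* is a deterministic timed Büchi automaton over the alphabet of locations, with its own clocks. For each monitor state, letter and valuation, exactly one transition is enabled. Along a path with locations $l_i$ and delays $\delta_i$, the monitor reads the timed word $(0,l_0)(\delta_0,l_1)(\delta_1,l_2)\cdots$. It accepts if it visits accepting states infinitely often.

An *event* is a Boolean combination of monitors. Reaching a set $T$ of locations, written $\Diamond T$, and visiting $T$ infinitely often each need a two-state monitor without clocks. Hence reachability and parity conditions are events of polynomial size. Deterministic timed automata were used as single objectives in [13].

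**Costs.** A *cost* $C=(\rho,\kappa,T)$ consists of non-negative rational rates $\rho(l)$ for locations, non-negative rational prices $\kappa(p)$ for edges, and a target set $T$ of locations. On a path with moves $(\delta_i,p_i)$ that first visits $T$ at position $n$, its value is
$$\sum_{i<n}\big(\rho(l_i)\delta_i+\kappa(p_i)\big).$$
Its value is $\infty$ if $T$ is never visited.

**Multi-objective formulae.** A *formula* is built with $\wedge,\vee,\neg$ from atoms
$$\mathsf S(e)\qquad\text{and}\qquad\sum_ia_i\,\mathbb P(e_i)+\sum_jb_j\,\mathbb E(C_j)\ \unrhd\ \lambda,$$
where $e,e_i$ are events, $C_j$ are costs, ${\unrhd}\in\{>,\ge\}$, and $a_i,b_j,\lambda$ are rationals of any sign. A strategy satisfies $\mathsf S(e)$ if all its paths lie in $e$.

A strategy is *proper* for a formula $\varphi$ if every cost in $\varphi$ has finite expectation. This is no restriction when $\varphi$ has no costs. We write $\mathcal P\models\varphi$ if some proper strategy satisfies $\varphi$. The formulae of [23] are the cost-free conjunctions of sure objectives and single thresholds over reachability and parity conditions.

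## 4 Verifying Multi-objective Formulae of PTAs

This section establishes the following result. The proofs are in the appendix.

**Theorem 1.** *Deciding whether $\mathcal P\models\varphi$, given a PTA $\mathcal P$ and a formula $\varphi$, is EXPTIME-complete. If $\mathcal P\models\varphi$, then some rational proper strategy satisfies $\varphi$.*

Let $C_1,\dots,C_m$ be the costs in $\varphi$, with targets $T_1,\dots,T_m$. Number the monitors $1,\dots,k$, including one for each $\Diamond T_j$. The *outcome* of a path is the set of monitors that accept it, so each event in $\varphi$ is a set of outcomes. The *value* of a proper strategy is the vector
$$\operatorname{val}(\sigma)=\Big(\big(\Pr{}^\sigma(\text{outcome}=o)\big)_{o\subseteq\{1,\dots,k\}},\ \big(\mathbb E^\sigma(C_j)\big)_{j\le m}\Big).$$

Fix a truth assignment to the atoms of $\varphi$. The true sure atoms define a set $W$ of permitted outcomes. The false sure atoms define sets $W_1,\dots,W_r$ of outcomes, each of which must occur on some path. The other atoms define a convex set $K$ of values, given by strict and non-strict linear inequalities. A *witness* is a proper strategy such that:

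- all its paths have outcomes in $W$;
- for each $i$, one of its paths has an outcome in $W_i$;
- its value lies in $K$.

There are exponentially many assignments, so it suffices to decide in exponential time whether a witness exists.

**Regions and corners.** A *configuration* consists of a state of $\mathcal P$ and the states and clock values of the monitors. It is determined by the path so far. Let $M\ge1$ bound all clock constants. A clock is *active* if its value is at most $M$, and the *active valuation* lists the values of the active clocks.

The *region* of a configuration records its location, its monitor states, its active clocks, and the cell of its active valuation. The corners of a region are those of this cell. The initial region $\bar s$ has the single corner $\mathbf 0$.

The *colours* $\operatorname{col}(s)$ of a region $s$ are the monitors that are in an accepting state. We write $\operatorname{col}(B)$ for the union of the colours of $S(B)$. A region is *settled* if its monitors record that every $T_j$ has been visited. Successors of settled regions are settled.

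Consider a move $(\delta,p)$ from a configuration with active valuation $v$, in a region $s$ with cell $\alpha$. Its *action* is $a=(s,\Gamma,p)$, where $\Gamma$ is defined as follows.

- If $\delta\le M$, the action is *short*. Then $\Gamma$ consists of the pairs $(v',\delta')$ for which $(v'+\delta',\delta')$ is in the same cell as $(v+\delta,\delta)$. This change of coordinates preserves integer points in both directions. So $\Gamma$ is a relatively open simplex, and we call its vertices, which are integral, the corners of $a$.
- If $\delta>M$, the action is *long*. Then $\Gamma=\alpha\times(M,\infty)$, and the corners of $a$ are the points $(u,M)$ with $u$ a corner of $\alpha$.

Each $w=(v,\delta)\in\Gamma$ can be written as
$$w=\sum_c\beta_w(c)\,c+\xi_w\,(\mathbf 0,1),\tag{1}$$
where $\beta_w$ is a distribution with full support on the corners of $a$. Here $\xi_w=0$ if $a$ is short, and $\xi_w=\delta-M>0$ if $a$ is long. Let $\operatorname{pr}(v,\delta)=v$.

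**Lemma 2.** *Let $a=(s,\Gamma,p)$ be an action.*

1. *In any configuration of $s$ with active valuation $v$, each $(\delta,p)$ with $(v,\delta)\in\Gamma$ is an available move with action $a$. The probability $\Delta(a,s')$ that it leads to region $s'$ depends only on $a$ and $s'$.*
2. *If $\Delta(a,s')>0$, the successor in $s'$ has active valuation $f_{a,s'}(v,\delta)$. Here $f_{a,s'}$ is a linear map with integer coefficients, and it is zero if $a$ is long.*
3. *The map $\operatorname{pr}$ sends the corners of $a$ onto those of $s$, and $f_{a,s'}$ sends them onto those of $s'$. Each of these maps $f$ sends the distribution $\beta_w$ to $\beta_{f(w)}$, for all $w\in\Gamma$.*

Thus regions and actions form a finite MDP. With $n$ clocks in total, the cells involved lie in $[0,2M]^d$ with $d\le n+1$. Each is determined by the integer parts and the order of the fractional parts, so the MDP can be built in exponential time.

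A move with action $a$ adds the *increment* $\operatorname{inc}_a(v,\delta)=\rho_a\delta+\kappa_a\in\mathbb R^m_{\ge0}$ to the costs. The $j$-th entries of $\rho_a$ and $\kappa_a$ are the relevant rate and price of $C_j$ if $T_j$ has not yet been visited, and are zero otherwise.

We also fix a default way of playing $a$. For a corner $u$ of $s$, let $w_{a,u}$ be the average of the corners $c$ of $a$ with $\operatorname{pr}(c)=u$, plus $(\mathbf 0,1)$ if $a$ is long. For $v$ in the cell of $s$, the point $\sum_u\beta_v(u)w_{a,u}$ gives positive weight to all corners of $a$. It therefore lies in $\Gamma$, and it has the form $(v,\delta_a(v))$. We call $\delta_a(v)\le M+1$ the *canonical delay*. A *region procedure* looks only at regions and coin results, and plays actions with canonical delays.

**Lemma 3.** *Suppose a finite-memory region procedure with rational coins terminates almost surely from region $s$. Then the distribution of its final region is rational and independent of the initial active valuation $v$. Its expected total increment is $\sum_u\beta_v(u)h_u$, for rational vectors $h_u$ independent of $v$.*

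**Admissible strategies.** Let $B$ be a set of actions. Let $O$ be a set of pairs $(s,o)$ with $s$ settled and $o\in W$. An end component $E$ is *$O$-good* if $(s,\operatorname{col}(E))\in O$ for all $s\in S(E)$. A strategy is *$(B,O)$-admissible* if it uses only actions in $B$, all its paths have outcomes in $W$, and its limit set is almost surely an $O$-good end component.

Inside an end component $E$, we can secure the outcome $\operatorname{col}(E)$ if we may give up with small probability. The idea is from [6]. Our version prescribes this probability exactly, which keeps values rational.

**Lemma 4.** *Let $E$ be an end component with $n$ regions, and let $0<\varepsilon\le1/(n+1)$ be rational. From each region of $E$ there is a region procedure with rational coins, the* patrol*, that uses only actions of $E$ and may abort. For each $t\in S(E)$, it aborts in $t$ with probability exactly $\varepsilon$. Each path on which it does not abort visits every region of $E$ infinitely often.*

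The next lemma provides a way to continue after giving up.

**Lemma 5.** *Given $B$ and $O$, one can compute in exponential time a set $\operatorname{Adm}(B,O)$ of regions with the following properties.*

1. *If there is a $(B,O)$-admissible strategy from some configuration of $s$, then $s\in\operatorname{Adm}(B,O)$.*
2. *From each $s\in\operatorname{Adm}(B,O)$ there is a $(B,O)$-admissible region procedure with rational coins, the* fallback*. Its first phase uses finite memory and almost surely ends in a settled region. The outcome is then almost surely a fixed function of that region.*

By Lemma 3, the outcome distribution of the fallback is rational and depends only on $s$. Its expected total increment is bounded over all starting configurations, and is rational when the active valuation is rational.

We call $(B,O)$ *clean* if $B$ is an arena and $\bar s\in S(B)\subseteq\operatorname{Adm}(B,O)$.

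**Flows.** Let $(B,O)$ be clean. For a corner $u$ of a region $s\in S(B)$, the *node* $[s,u]$ is the pair $(s,u)$ if $s$ is not settled, and is just $s$ otherwise. Let $\bar\nu=[\bar s,\mathbf 0]$. We use three kinds of non-negative variable:

- $y_{a,c}$, for each $a\in B$ and each corner $c$ of $a$;
- $y_{a,\infty}$, for each long $a\in B$, which measures waiting time beyond $M$;
- $z_{s,o}$, whenever $s$ lies in an $O$-good end component $E\subseteq B$ with $\operatorname{col}(E)=o$.

Absent variables count as zero, and $c$ always ranges over corners. A *flow* is an assignment such that, for every node $\nu$,
$$\sum_{[s_a,\operatorname{pr}(c)]=\nu}y_{a,c}+\sum_oz_{\nu,o}\;=\;\mathbf 1[\nu=\bar\nu]+\sum_{[s',f_{a,s'}(c)]=\nu}\Delta(a,s')\,y_{a,c}.\tag{2}$$
The flows form a polyhedron $Q=Q(B,O)$. The value of a flow is
$$\operatorname{val}(y,z)=\Big(\big(\textstyle\sum_sz_{s,o}\big)_o,\ \sum_{a,c}y_{a,c}\operatorname{inc}_a(c)+\sum_ay_{a,\infty}\,\rho_a\Big).$$

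The next two lemmas relate flows to strategies. The first rests on the full support of $\beta_w$: a move puts weight on *all* corners of its action.

**Lemma 6.** *Let $(B,O)$ be clean, and let $\sigma$ be proper and $(B,O)$-admissible. Then there is a flow with value $\operatorname{val}(\sigma)$ in which the following are positive:*

1. *all variables of each action that $\sigma$ uses;*
2. *each $z_{s,o}$ such that, with positive probability, the outcome is $o$ and $s$ is visited infinitely often.*

Let $V$ be the set of rational vectors that are values of rational, proper, $(B,O)$-admissible strategies.

**Lemma 7.** *Let $(B,O)$ be clean, and suppose that some flow is strictly positive. Then $\operatorname{ri}\operatorname{val}(Q)\subseteq\operatorname{conv}V$, and every rational point of $\operatorname{ri}\operatorname{val}(Q)$ belongs to $V$. The value of every strictly positive flow lies in $\operatorname{ri}\operatorname{val}(Q)$.*

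**The algorithm.** Initially $B$ contains all actions, and $O$ contains all pairs of a settled region and an outcome in $W$.

1. While possible, delete from $B$ an action whose source is outside $\operatorname{Adm}(B,O)$ or that has a successor outside $S(B)$. If then $\bar s\notin S(B)$, reject.
2. Let $F$ be the set of flows in $Q(B,O)$ with value in $K$. If $F$ is empty, reject.
3. Delete from $B$ each action that has a variable vanishing on all of $F$. Delete from $O$ each $(s,o)$ for which $z_{s,o}$ is a variable vanishing on all of $F$. If anything was deleted, return to Step 1.
4. Accept if, for each $i\le r$, some infinite path from $\bar s$ using actions in $B$ has its outcome in $W\cap W_i$. Otherwise reject.

*Example 2.* Take $p\ge\frac34\wedge t\le\frac12$ in Example 1. The action that takes the first edge after a delay in $(0,1)$ has two corners, with delays $0$ and $1$. Every flow in $F$ puts weight $\frac12$ on the first of these corners and weight $\frac12$ on the second edge. The corner with delay $1$ has weight zero, so the whole action is deleted. In the next round $F$ is empty.

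**Proposition 1.** *If a witness exists, the algorithm accepts, and the final set $F$ contains a flow with the value of that witness. If the algorithm accepts, then $F$ contains rational strictly positive flows, and the value of each of them is the value of a rational witness.*

**Complexity.** Each repetition deletes an action or a pair, so there are exponentially many repetitions. Each makes exponentially many calls to Lemma 5 and solves exponentially many linear systems of exponential size. Step 4 is a search for strongly connected components, once for each outcome. This gives the upper bound of Theorem 1. The lower bound is due to [15], and we recall it in the appendix. The algorithm also yields the following.

**Corollary 1.**

1. *Let $\varphi$ be a formula and $t$ a rational linear combination of probabilities and expected costs. Consider the strategies that satisfy $\varphi$ and give finite expectation to the costs in $\varphi$ and $t$. The supremum of $t$ over them is rational or infinite. In exponential time, one can compute it and decide whether it is attained.*
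2. *The values of the proper strategies whose outcomes all lie in $W$ form a finite union of relative interiors of rational polyhedra.*

## 5 Time Divergence and Randomization over Delays

A path is *divergent* if its delays have infinite sum. Following [22, 23], we detect divergence with one extra clock. Let $\mathit{div}$ be the monitor that, on each letter, tests whether its clock is at least $1$. If so, it resets the clock and enters its accepting state. Otherwise it enters its other state. This monitor accepts exactly the divergent paths.

Restricting to surely or almost-surely divergent strategies therefore amounts to adding the conjunct $\mathsf S(\mathit{div})$ or $\mathbb P(\mathit{div})\ge1$. The lower bound in the appendix holds under both restrictions.

**Corollary 2.** *It is EXPTIME-complete to decide whether a formula is satisfied by a proper, surely divergent strategy. The same holds for proper, almost-surely divergent strategies.*

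The case of one threshold under sure divergence is the first conjecture of [23].

For the second conjecture, define a *general strategy* to be a Borel function that maps a finite path and a seed in $[0,1]$ to an available move. A fresh uniform seed is drawn at each step. Every Borel kernel from finite paths to available moves can be represented in this way [16, Lemma 3.22].

Fixing the sequence $\omega$ of seeds in a general strategy $\sigma$ gives a pure strategy $\sigma_\omega$. We say that $\sigma$ satisfies $\mathsf S(e)$ if $\sigma_\omega$ does for almost every $\omega$. This is a weak requirement. It holds, for example, if $e$ contains every path whose moves lie in the supports of the distributions used.

**Theorem 2.** *Let $\varphi$ be a formula in which no sure objective occurs under a negation, and let $n$ be the number of probabilities and expectations in $\varphi$. If a proper general strategy satisfies $\varphi$, then so does a proper mixture of at most $n+1$ pure strategies.*

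The divergence conjuncts contain no negation, so the theorem also applies under both forms of divergence.

## 6 Conclusion

For PTAs, Boolean combinations of sure objectives and linear constraints on probabilities and finite expected costs have the same complexity as a single reachability threshold. Our costs are counted up to a target that is reached almost surely. The method does not cover total costs on paths that never reach a target, or long-run averages. For these, the error made by playing close to a corner must be controlled over an infinite horizon.

## A Appendix

### A.1 Proof of Lemma 1

For a finite path $h$ of positive probability, let $\sigma(h)$ be the conditional distribution of the next move given $h$. Only finitely many sequences of coin results are compatible with $h$. So $\sigma(h)$ has finite support, and it is rational if the coins are. By induction, $\sigma$ and the procedure give the same probability to every finite path. Hence their measures agree, and each path of the procedure is a path of $\sigma$.

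Conversely, let $\pi$ be a path of $\sigma$. The sequences of coin results compatible with prefixes of $\pi$ form an infinite, finitely branching tree. By König's lemma it has an infinite branch, and this branch produces $\pi$. ∎

### A.2 Proof of Lemma 2

Let $a$ be short. For active clocks $x,x'$, the quantities $\delta$, $v(x)+\delta$, $v(x)-v(x')$ and $v(x)=(v(x)+\delta)-\delta$ each compare with every integer in a fixed way throughout $\Gamma$. Inactive clocks exceed $M$ until they are reset. If $a$ is long, all clocks exceed $M$ after the delay.

In both cases $\operatorname{pr}(\Gamma)$ lies in the cell of $s$, and $a$ determines the truth of all guards and invariants after the delay. For each pair $(Z,l')$, the action therefore determines the transitions of the monitors and the successor region. This proves (1).

An active clock $x$ of the successor has value $0$ or $v(x)+\delta$, and $s'$ tells us which clocks are $0$. After a long action, all active clocks are $0$. This defines $f_{a,s'}$ and proves (2).

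For (3), let $f$ be one of the maps. It is linear, has integer coefficients, and sends $\Gamma$ into one cell. It therefore sends each corner of $a$ to an integer point in the closure of that cell, that is, to a corner. If $a$ is long, then $f(\mathbf 0,1)=\mathbf 0$. By equation (1), the image of $\beta_w$ is thus a distribution on corners with mean $f(w)$, so it equals $\beta_{f(w)}$. The latter has full support, so every corner is an image. ∎

### A.3 Proof of Lemma 3

Alongside the procedure, maintain a fictitious corner $u$ of the current region, initially drawn from $\beta_v$. When action $a$ is played, charge $\operatorname{inc}_a(w_{a,u})$ and draw $c$ uniformly among the corners of $a$ with $\operatorname{pr}(c)=u$. On moving to $s'$, replace $u$ by $f_{a,s'}(c)$.

Suppose that, given the regions and coin results so far, $u$ has distribution $\beta_{v'}$, where $v'$ is the true active valuation. Let $w=(v',\delta_a(v'))$. By the definition of the canonical delay, the mean charge is $\operatorname{inc}_a(w)$ and $c$ has distribution $\beta_w$. By Lemma 2(3), the supposition holds again after the step. Hence the expected total charge equals the expected total increment.

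The triples of memory state, region and corner form a finite Markov chain with rational probabilities and charges. The corner does not affect the other two components, so the chain terminates almost surely from each initial corner. Its expected total charges and final distributions therefore solve non-singular rational linear systems. ∎

### A.4 Proof of Lemma 4

List the regions of $E$ cyclically as $t_1,t_2,\dots$. We define the rounds of the patrol one after another. The *gap* of a region $t$ is $\varepsilon$ minus the probability of an abort in $t$ in the part defined so far. All gaps will remain positive and rational.

In round $i$, play uniformly random actions of $E$, for at least one step, until $t_i$ is reached. Abort if this has not happened after $N_i$ steps. Since $E$ is an end component, we can choose $N_i$ so that, from any region of $E$, this has probability smaller than every current gap. The gaps thus remain positive.

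The probability of arriving in $t_i$ in round $i$ is rational and exceeds $1-n\varepsilon\ge\varepsilon$. On arrival, abort with the rational probability that halves the gap of $t_i$. Otherwise start round $i+1$.

Each gap is at least halved every $n$ rounds, and so tends to $0$. A path without an abort completes every round, and so visits every region of $E$ infinitely often. ∎

### A.5 Technical lemma required for Lemma 5

Let $B$ be a set of actions and $G$ a set of regions. We use a variant of the game in [1, 4, 6]. In a region $s\notin G$, Controller selects an action of $B$ with source $s$, and loses if there is none. Opponent then either selects a successor or *passes*, in which case Controller selects one. Controller wins if $G$ is reached. She also wins if the outcome is in $W$ and Opponent selects infinitely often.

Let $\operatorname{Force}(B,G)$ be the set of regions from which Controller wins. It is monotone in $B$ and $G$. The game is a Muller game of exponential size with $k+O(1)$ colours, so this set is computable in exponential time.

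**Lemma 8.**

1. *From each $s\in\operatorname{Force}(B,G)$ there is a finite-memory region procedure without coins that uses only actions of $B$ until it reaches $G$. It reaches $G$ almost surely, and its paths that avoid $G$ have outcomes in $W$.*
2. *Let $\sigma$ be a strategy from a configuration of $s$ that uses only actions of $B$ and whose outcomes all lie in $W$. If each finite path of $\sigma$ extends to a finite path of $\sigma$ that visits $G$, then $s\in\operatorname{Force}(B,G)$.*

*Proof.* (1) Play the actions of a finite-memory winning strategy. If the random successor is the one that Controller would select after a pass, treat the step as a pass. Otherwise treat it as Opponent's selection. Every path then corresponds to a winning play, so those avoiding $G$ have outcomes in $W$. From every reachable pair of region and memory state, the play in which Opponent always passes must reach $G$. Hence the induced finite Markov chain reaches $G$ almost surely.

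(2) Controller maintains a finite path $h$ of $\sigma$ that matches the play. She takes a shortest extension of $h$ to $G$ and selects the action of its first move. After a pass, she follows this extension for one step. If Opponent selects a region, she extends $h$ by the same move and its successor in that region, which exists by Lemma 2.

A play that avoids $G$ matches a path of $\sigma$, so its outcome is in $W$. Each pass shortens the shortest extension, so such a play cannot end with passes only. ∎

### A.6 Proof of Lemma 5

Let $G_i$ be the set of regions with colour $i$, and let $D,o\in W$. A *$(D,o)$-haven* is a non-empty arena $H\subseteq B$ of settled regions, with $\operatorname{col}(H)\subseteq D$, such that every $s\in S(H)$:

- (i) belongs to $\operatorname{Force}(H,G_i)$ for all $i\in D$;
- (ii) has a path in $H$ to an $O$-good end component $E\subseteq H$ with $\operatorname{col}(E)=o$.

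Let $U$ be the set of regions of all havens, and define $\operatorname{Adm}(B,O)=\operatorname{Force}(B,U)$.

*Computation.* Fix $D$ and $o$. Let $H$ start as the set of actions of $B$ whose sources are settled and have colours within $D$. Repeatedly delete any action that has a successor outside $S(H)$, or whose source violates (i) or (ii). By monotonicity, no action of a $(D,o)$-haven is ever deleted. The result is therefore empty or the largest $(D,o)$-haven.

To test (ii), keep the actions of $H$ whose sources $s$ satisfy $\operatorname{col}(s)\subseteq o$ and $(s,o)\in O$. Their maximal end components with colour set $o$ are $O$-good, and they contain all $O$-good end components of $H$ with colour set $o$. The same test identifies the variables $z_{s,o}$. There are at most $4^k$ pairs $(D,o)$, so the whole computation takes exponential time.

*Part 1.* Let $\sigma$ be admissible. By Lemma 8(2), it suffices to extend an arbitrary finite path $h$ of $\sigma$ to $U$. For a finite path $h'$ of $\sigma$, let $A(h')$ be the set of actions that occur after $h'$ on some path of $\sigma$. Choose an extension $h'$ of $h$ for which $H=A(h')$ is minimal. Then $A(h'')=H$ for every extension $h''$ of $h'$.

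It follows that $H$ is an end component. By extending $h'$ repeatedly, we also obtain a path of $\sigma$ with limit set $H$. Hence $D=\operatorname{col}(H)$ lies in $W$.

The path $h'$ has positive probability, so $H$ contains an $O$-good end component $E$. Put $o=\operatorname{col}(E)$. Since $H$ is strongly connected, all its regions are settled and (ii) holds.

Each $s\in S(H)$ is the last region of some extension $h''$ of $h'$. The continuation of $\sigma$ after $h''$ satisfies the hypothesis of Lemma 8(2) for $H$ and $G_i$, for each $i\in D$. So (i) holds. Thus $H$ is a haven, and $h'$ ends in $U$.

*Part 2.* The first phase applies Lemma 8(1) until $U$ is reached. Paths that never reach $U$ have outcomes in $W$. For each region of $U$, fix in advance a $(D,o)$-haven $H$ containing it. From the region reached, repeat the following two steps within that haven.

- Play uniformly random actions of $H$ for at most $|H|$ steps, stopping as soon as a component $E$ as in (ii) is reached. If one is reached, patrol it with $\varepsilon=1/(|S(E)|+1)$ until the patrol aborts.
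- For each $i\in D$ in turn, use (i) and Lemma 8(1) to reach $G_i$.

Each iteration makes at least one move, and every path falls into one of three cases.

- It patrols forever. Its outcome is then $o\in W$.
- It remains forever in an attempt to reach some $G_i$. Its outcome is then in $W$ by Lemma 8(1).
- It completes infinitely many iterations. Its outcome is then exactly $D\in W$.

The second case has probability $0$. So has the third, because each iteration patrols forever with probability bounded away from $0$. In the first case, the regions visited infinitely often are those of an $O$-good end component with colour set $o$. Goodness depends only on the set of regions, so the limit set is almost surely $O$-good, and the outcome is almost surely $o$. ∎

### A.7 Technical lemma required for Lemmas 6 and 7

Let $(B,O)$ be clean. A *$\nu$-flow* is a non-negative solution of (2) with $\nu$ in place of $\bar\nu$.

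Give positive weights to the variables $y_{a,c}$ and $z_{s,o}$. The *corner chain* is the following Markov chain on nodes. At a node, it selects one of the variables on the left of (2), with probability proportional to its weight. On selecting $z_{s,o}$, it stops. On selecting $y_{a,c}$, it moves to $[s',f_{a,s'}(c)]$ with probability $\Delta(a,s')$.

**Lemma 9.** *From any node $\nu$, the corner chain stops almost surely, and the expected numbers of selections of the variables form a $\nu$-flow (with $y_{a,\infty}=0$). If the weights come from a flow and $\nu=\bar\nu$, then these expected numbers equal the weights.*

*Proof.* The fallback shows that every region in $S(B)$ has a path in $B$ to an $O$-good end component contained in $B$. By Lemma 2(3), each action of a region can be selected at each node of that region. So the chain can follow such a path and stop, from any node.

The chain is finite, so it stops almost surely, and $I-P$ is invertible for its substochastic transition matrix $P$. The expected numbers of visits form the unique solution $\mathbf t$ of $\mathbf t=\mathbf e_\nu+\mathbf tP$, where $\mathbf e_\nu$ is the unit vector of $\nu$. Splitting these visits among the variables gives (2).

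If the weights come from a flow, then the vector of left-hand sides of (2) solves the same system for $\bar\nu$. It therefore equals $\mathbf t$. ∎

### A.8 Proof of Lemma 6

Let $s_n$, $v_n$ and $a_n$ be the region, active valuation and action at step $n$ under $\sigma$, and let $w_n=(v_n,\delta_n)$. Define
$$\mu_n(\nu)=\mathbb E\sum_{u:[s_n,u]=\nu}\beta_{v_n}(u),$$
$$y^N_{a,c}=\mathbb E\sum_{n<N}\mathbf 1[a_n=a]\,\beta_{w_n}(c),\qquad y^N_{a,\infty}=\mathbb E\sum_{n<N}\mathbf 1[a_n=a]\,\xi_{w_n}.$$
These are finite, because $\sigma$ has finitely many paths of each length.

Substitute $(y^N,0)$ in (2). By Lemma 2(3), the left side is $\sum_{n<N}\mu_n(\nu)$ and the right side is $\sum_{n\le N}\mu_n(\nu)$. So $(y^N,0)$ becomes a flow if we add, for each $\nu$, a non-negative combination of $\nu$-flows of total weight $\mu_N(\nu)$.

We use two kinds of $\nu$-flow, both independent of $N$.

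- For each node $\nu$, let $\phi_\nu$ be any $\nu$-flow, as given by Lemma 9.
- Let $E\subseteq B$ be an $O$-good end component and $t\in S(E)$. Run the corner chain from $t$, with unit weights, using only the actions of $E$ and the variables $z_{t',\operatorname{col}(E)}$ for $t'\in S(E)$. This gives a $t$-flow $\phi_{E,t}$. It has zero cost, and these $z$-variables are all positive in it and sum to $1$.

Let $q_N(E,t)$ be the probability that the limit set is $E$ and $s_N=t$. Put $r_N(\nu)=\mu_N(\nu)-\sum_Eq_N(E,\nu)\ge0$, where the sum is empty for unsettled nodes. Then
$$\Phi_N=(y^N,0)+\sum_{E,t}q_N(E,t)\,\phi_{E,t}+\sum_\nu r_N(\nu)\,\phi_\nu$$
is a flow.

As $N\to\infty$, the sum $\sum_tq_N(E,t)$ tends to the probability that the limit set is $E$. By admissibility these probabilities add up to $1$, so $r_N\to0$. The outcome coordinates of $\operatorname{val}(\Phi_N)$ therefore tend to those of $\operatorname{val}(\sigma)$.

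By (1), the cost coordinates of $(y^N,0)$ equal $\mathbb E\sum_{n<N}\operatorname{inc}_{a_n}(w_n)$. All targets are reached almost surely, so these tend to the expected costs by monotone convergence. Hence $\operatorname{val}(\Phi_N)\to\operatorname{val}(\sigma)$.

If $\sigma$ uses $a$, then each variable of $a$ is positive in $y^N$ for large $N$, and is non-decreasing in $N$. If $(s,o)$ is as in item 2, then some $O$-good $E$ with $s\in S(E)$ and $\operatorname{col}(E)=o$ is the limit set with positive probability. The terms $q_N(E,t)\phi_{E,t}$ then keep $z_{s,o}$ bounded away from $0$ for large $N$.

So there is $\eta>0$ such that, for large $N$, all variables listed in the lemma are at least $\eta$ in $\Phi_N$. The flows satisfying these bounds form a polyhedron. By (C3) its image under val is closed, and so contains $\operatorname{val}(\sigma)$. ∎

### A.9 Proof of Lemma 7

The polyhedron $Q$ is the intersection of a rational affine space with the non-negative orthant. Hence its strictly positive points lie in $\operatorname{ri}Q$, and their values lie in $\operatorname{ri}\operatorname{val}(Q)$ by (C3). Since one such point exists, the rational strictly positive flows are dense in $Q$. We show that the value of any such flow $(y,z)$ lies in $\operatorname{cl}V$.

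Put $\xi_a=y_{a,\infty}/\sum_cy_{a,c}$ for long actions, and $\xi_a=0$ for short ones. For a corner $c$ of $a=(s,\Gamma,p)$, let $c^*=c+\xi_a(\mathbf 0,1)$, which lies in $\operatorname{cl}\Gamma$. Consider the corner chain with weights $(y,z)$, and charge $\operatorname{inc}_a(c^*)$ for each selection of $y_{a,c}$. By Lemma 9, the distribution of the outcome $o$ at which it stops, together with its expected total charge, is exactly $\operatorname{val}(y,z)$.

Fix $N\in\mathbb N$ and a small rational $\eta>0$. Our procedure simulates the corner chain for at most $N$ steps. At an unsettled node $(s,u)$, it also keeps a point $v'$ in the cell of $s$ such that the true active valuation is $(1-\eta)u+\eta v'$. Initially $u=v'=\mathbf 0$. It acts as follows.

- Suppose the chain selects $y_{a,c}$ at an unsettled node, where $a=(s,\Gamma,p)$. Let $w'=(v',\delta_a(v'))$ and $w=(1-\eta)c^*+\eta w'$. Then $w\in\Gamma$ by (C1), and $\operatorname{pr}(w)$ is the true active valuation. Play $p$ after the delay given by $w$. On reaching $s'$, replace $u$ by $f_{a,s'}(c)$ and $v'$ by $f_{a,s'}(w')$. The relation with the true valuation is preserved, by linearity and because $f_{a,s'}(c^*)=f_{a,s'}(c)$.
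- If the chain selects $y_{a,c}$ at a settled node, play $a$ with the canonical delay.
- If the chain stops with $z_{s,o}$, choose an $O$-good end component $E\subseteq B$ with $s\in S(E)$ and $\operatorname{col}(E)=o$. Patrol it with $\varepsilon=\eta$, and switch to the fallback if the patrol aborts.
- If the chain has not stopped after $N$ steps, switch to the fallback.

The fallback is always available because $(B,O)$ is clean. Every path ends in a patrol that never aborts or in the fallback. So the procedure is admissible, and it is proper by Lemmas 3 and 5.

Its value is rational. The simulation is a finite tree with rational probabilities and delays. A patrol of $E$ incurs no cost, yields the outcome $\operatorname{col}(E)$ with probability $1-|S(E)|\eta$, and starts the fallback in each region of $E$ with probability $\eta$. The contributions of the fallback are rational by Lemmas 3 and 5. By Lemma 1, the value belongs to $V$.

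This value differs from $\operatorname{val}(y,z)$ for three reasons.

- Each simulated increment differs from its charge by $O(\eta)$, for a total of $O(N\eta)$.
- Patrols abort with probability $O(\eta)$, and no cost arises afterwards.
- The chain may run for more than $N$ steps. The probability of this, and the expected charge after step $N$, tend to $0$ as $N\to\infty$. The expected increment of the fallback is uniformly bounded.

The implied constants do not depend on $N$ or $\eta$. Letting $\eta\to0$ and then $N\to\infty$ gives $\operatorname{val}(y,z)\in\operatorname{cl}V$.

Together with Lemma 6, we obtain
$$\operatorname{conv}V\subseteq\operatorname{val}(Q)\subseteq\operatorname{cl}\operatorname{conv}V.$$
By (C2), $\operatorname{ri}\operatorname{val}(Q)\subseteq\operatorname{conv}V$. A rational point of $\operatorname{conv}V$ is a convex combination, with rational coefficients, of finitely many points of $V$. Mixing the corresponding strategies shows that it lies in $V$. ∎

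### A.10 Proof of Proposition 1

Let $\sigma$ be a witness. We show that $\sigma$ remains $(B,O)$-admissible throughout the algorithm. This holds initially: $\sigma$ is proper, so it almost surely reaches a settled region, and all its outcomes are in $W$.

Consider Step 1, and an action used by $\sigma$ after some finite path. The continuation of $\sigma$ after that path is admissible, so the source of the action is in $\operatorname{Adm}(B,O)$ by Lemma 5(1). Each successor of the action is the source of another action used by $\sigma$. So no action used by $\sigma$ is deleted. Step 1 does not reject, and it ends with a clean pair.

Lemma 6 now gives a flow in $F$ with value $\operatorname{val}(\sigma)$, so Step 2 does not reject. The positivity statements of Lemma 6 show that Step 3 deletes no action used by $\sigma$. They also show that it deletes no pair $(s,\operatorname{col}(E))$ with $s\in S(E)$, if $E$ is the limit set with positive probability. So $\sigma$ remains admissible. Finally, the paths of $\sigma$ show that Step 4 accepts.

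Conversely, suppose that the algorithm accepts. The final pair is clean, and each variable is positive at some point of $F$. Since $F$ is convex, averaging gives a strictly positive flow in $F$. Hence there is also a rational one. Let $\mathbf x\in K$ be the value of any such flow. By Lemma 7, $\mathbf x\in\operatorname{ri}\operatorname{val}(Q)$.

For each $i\le r$, Step 4 gives a path in $B$ with outcome in $W\cap W_i$. We may take it to be ultimately periodic. Let $\tau_i$ follow this path with canonical delays, tossing a fair coin before each move. It switches permanently to the fallback when the coin shows tails or the successor deviates from the path.

The procedure $\tau_i$ has a path with outcome in $W\cap W_i$ on which it never switches, and this has probability $0$. All its other paths end in the fallback. So $\tau_i$ is admissible. By Lemmas 3 and 5, it is proper and has a rational value $\mathbf x_i$, and $\mathbf x_i\in\operatorname{val}(Q)$ by Lemma 6.

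For a small rational $\varepsilon>0$, the rational point
$$\mathbf x'=\frac{\mathbf x-\varepsilon\sum_i\mathbf x_i}{1-r\varepsilon}$$
still lies in $\operatorname{ri}\operatorname{val}(Q)$. By Lemma 7, it is the value of a rational, proper, admissible strategy $\sigma'$. Mix $\sigma'$, with weight $1-r\varepsilon$, and the $\tau_i$, each with weight $\varepsilon$. The result is a rational witness with value $\mathbf x$. ∎

### A.11 Lower bound for Theorem 1 and Corollary 2

A *countdown game* is a finite graph whose edges carry positive integers, together with an initial vertex and counter value $c$, all in binary. In each round, Player 1 selects the label $d$ of an outgoing edge, where $d$ must not exceed the counter. Player 2 selects an outgoing edge with that label, and the counter decreases by $d$. Player 1 wins if the counter reaches $0$. Deciding the winner is EXPTIME-complete [15].

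Build a PTA with clocks $x,y$ and trivial invariants. Its locations are the vertices, together with locations *goal* and *fail* that have unguarded self-loops. Each vertex has:

- for each outgoing label $d$, an edge with guard $x=d$ that resets $x$ and selects a $d$-successor uniformly;
- an edge to *goal* with guard $x=0\wedge y=c$;
- an unguarded edge to *fail*.

A winning strategy of Player 1 reaches *goal* on all paths. Waiting one time unit at each later step makes it surely divergent.

Conversely, suppose that a strategy satisfies $\mathbb P(\Diamond\mathit{goal})\ge1$. Each game round increases $y$ by at least $1$, and *goal* is unreachable from a vertex once $y>c$. Every finite path of the strategy has positive probability, so all its paths reach *goal*. Following any moves in its supports then wins the game. The problem is thus EXPTIME-hard with either divergence requirement, or with none. ∎

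### A.12 Proof of Corollary 1

(1) Include the events and costs of $t$ in the construction. For each truth assignment that satisfies $\varphi$ and is accepted, consider the final set $F$. It is convex and contains a strictly positive flow, so its rational strictly positive flows are dense in it. By Proposition 1, the supremum of $t$ over witnesses equals its supremum over $F$. This is the optimum of a linear program of exponential size.

Take the maximum over all assignments. If it is a finite number $\lambda$, run the algorithm again with $t\ge\lambda$ added to $K$. The running time depends polynomially on the size of the description of $K$, so it remains exponential.

(2) Let $\mathbf x$ be one of the values in question. Apply Steps 1–3 with $K=\{\mathbf x\}$. The argument of A.10 does not need $\mathbf x$ to be rational, and it yields a clean pair with a strictly positive flow of value $\mathbf x$. By Lemma 7,
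$$\mathbf x\in\operatorname{ri}\operatorname{val}(Q(B,O))\subseteq\operatorname{conv}V.$$
Every point of $\operatorname{conv}V$ is the value of a proper mixture whose outcomes all lie in $W$. There are finitely many pairs $(B,O)$, and the claim follows. ∎

### A.13 Proof of Theorem 2

Let $\sigma$ be a proper general strategy that satisfies $\varphi$. Let $X(\omega)\in[0,\infty]^n$ list the probabilities and expectations in $\varphi$ under the pure strategy $\sigma_\omega$. By Tonelli's theorem, $X$ is measurable, and its mean $\mathbf x$ lists the same quantities under $\sigma$. In particular, $X$ is integrable. So there is a set $\Omega$ of probability $1$ on which $X$ is finite and $\sigma_\omega$ satisfies every sure objective of $\varphi$ that $\sigma$ satisfies.

We claim that $\mathbf x\in\operatorname{conv}X(\Omega)$. We use induction on the dimension, the case of dimension $0$ being trivial. If the claim fails, there is a non-zero linear function $\ell$ with $\ell(X)\ge\ell(\mathbf x)$ on $\Omega$. Taking means shows that equality holds almost surely. Restrict $\Omega$ to the seeds where it holds. The induction hypothesis, applied within this hyperplane, gives a contradiction.

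By Carathéodory's theorem, $\mathbf x$ is a convex combination of at most $n+1$ vectors $X(\omega)$ with $\omega\in\Omega$. The corresponding mixture is a proper strategy by Lemma 1. It satisfies exactly the same linear constraints of $\varphi$ as $\sigma$, and every sure objective of $\varphi$ that $\sigma$ satisfies. No sure objective occurs under a negation, so the mixture satisfies $\varphi$. ∎
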